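# A Short Proof of the Sequentialization Theorem for Signature Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Király and Oberhauser (2019) turn a positive definite kernel on a set into a positive definite kernel for sequences in that set. They show that it converges, with explicit error bounds, to the signature kernel for paths. We give a short proof of this result. Cutting the Stieltjes integral at the last sampling time writes it as a sum $A+B$ of two operators. In degree $m$ the signature is given by $(A+B)^m$ and its discretization by $A^m$. The difference has nonnegative coefficients, so the discretization error of a path is at most that of its length function, which is explicit. The proof uses no decomposition of the simplex, no Chen identity and no propagation of local errors. It also sharpens the error bound for the kernel and corrects the constant stated for partitions into pieces of equal length.

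**Keywords:** signature kernels, sequential data, iterated sums, discretization, majorants

## 1. Introduction

The signature kernel is defined for paths but evaluated on finitely many samples. Its use therefore rests on a comparison between iterated integrals and iterated sums. Two tasks account for most of the length of the existing arguments:

**(A)** The error is broken into pieces, indexed by cells of a simplex or by time steps. These have to be *estimated individually and reassembled*.

**(B)** The integral formula for the kernel on paths is obtained by a *second approximation argument*, separate from the convergence theorem.

Both can be avoided:

**(a)** The error is a *sum of repeated integrals with no minus signs*. Replacing the path by its length function can only increase each of them in norm, and their new total is known without evaluating any of them.

**(b)** The formula for sequences is *the measure of a set*. Under dyadic refinement these sets increase to the domain of integration in the formula for paths.

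### 1.1. The sequentialization theorem

We write KO for Király and Oberhauser (2019). Their main result takes a positive definite kernel $\mathrm k$ on $\mathcal X$ and produces kernels $\mathrm k^+$ for sequences and $\mathrm k^\oplus$ for paths, with feature maps built from the discretized signature $\mathrm S^+$ and the signature $\mathrm S$. It has four parts, and the first carries the analysis.

1. **Approximation.** If a partition $\pi$ cuts a Hilbert space valued path $h$ of length $L$ into pieces of lengths $a_1,\dots,a_n$, then
$$\|\mathrm S(h)-\mathrm S^+(h^\pi)\|\le e^L-\prod_{i=1}^n(1+a_i).$$
The corresponding bound holds in each degree, and the error is $O(\max_i a_i)$ (KO, Theorems 3 and 6 and Corollary 4.3).
2. **Sequences.** The kernel $\mathrm k^+$ is positive definite and is given by an explicit sum and by a Horner-type recursion (KO, Theorem 4).
3. **Consistency.** The kernel $\mathrm k^+$ converges to $\mathrm k^\oplus$ with an explicit bound (KO, Corollary 4.7).
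4. **Paths.** The kernel $\mathrm k^\oplus$ is positive definite and is a series of iterated integrals of a signed measure (KO, Theorem 2).

These are Theorems 1 to 4 and Corollary 3.3 below. We prove them for all continuous paths of bounded variation, all Hilbert spaces and all partitions, with the same or smaller constants. Only textbook facts on Stieltjes integrals and measures are used.

One further claim of KO needs a correction. Their bound for pieces of equal length (Corollary 4.4, repeated at the end of Theorem 6) has the right order but a false constant. Remark 3.4 gives a counterexample, and Corollary 3.3 gives the optimal constant.

### 1.2. Prior art and literature review

The closest earlier work falls into three groups.

**(i) Decomposition of the simplex.** KO (Appendix A.3) cut the simplex into cells indexed by multi-indices, factorize the integral over each cell and bound the factors. Cass and Turner (2024, Appendix A) follow this method, and view $\mathrm S^+$ as the signature of a piecewise constant path. The algebra of iterated sums is developed by Diehl et al. (2020). Lee and Oberhauser (2023) survey the kernel.

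**(ii) Product integrals and Euler schemes.** The map $\mathrm S^+$ is the Euler scheme for $\mathrm d\mathrm S=\mathrm S\otimes\mathrm dh$, so its convergence is an instance of product integration; see Gill and Johansen (1990) and Slavík (2007). The usual argument factorizes the exact solution over the partition and telescopes. A recent version for linear controlled equations is Theorem 1.3 of Ferrucci et al. (2026). Its first-order case already has the constant $\frac12e^L\sum_i a_i^2$ that appears below.

**(iii) Majorants.** Dominating a noncommutative expression by a scalar one goes back to Cauchy's method of majorants and is standard in product integration. It underlies the factorial decay of the signature (Lyons et al., 2007, Proposition 2.2) and its discrete analogue (Giusti and Lee, 2021, Appendix D). Rounding time down to a grid is equally standard for Euler schemes.

We claim neither of the devices in (iii). Our contribution is to split the integration operator so that the majorant argument applies directly to the error. The methods in (i) and (ii) are then no longer needed.

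### 1.3. Outline

Section 2 recalls the signature. Section 3 proves the approximation theorem. Section 4 deduces the statements about kernels. Section 5 compares the argument with earlier ones. Appendix A records the integration facts that we use.

### 1.4. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $\mathcal H^{\otimes m}$ | a real Hilbert space and its Hilbert tensor powers, with $\mathcal H^{\otimes0}=\mathbb R$ |
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | inner product and norm of $\mathcal H^{\otimes m}$, or of the Hilbert direct sum of these spaces |
| $\mathcal X^+$ | the nonempty finite sequences in a set $\mathcal X$ |
| $\pi$ | a partition $0=t_1<\dots<t_{n+1}=1$ |
| $\underline t$ | the largest point of $\pi$ that is at most $t$ |
| $h^\pi$ | the sequence $(h(t_1),\dots,h(t_{n+1}))$ |
| $\sigma_m(a)$ | $\sum_{i_1<\dots<i_m}a_{i_1}\cdots a_{i_m}$, with $\sigma_0=1$ |

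## 2. The signature and the length function

**Definition 2.1** *A path in $\mathcal H$ is a continuous map $h:[0,1]\to\mathcal H$ of bounded variation. Its length function $\hat h$ assigns to $t$ the variation of $h$ on $[0,t]$. Its length is $\hat h(1)$.*

The length function is a nondecreasing path in $\mathbb R$ with $\hat h(0)=0$. Our basic tool is the triangle inequality for integrals. For piecewise continuous $f:[0,1]\to\mathcal H^{\otimes m}$ and $\varphi:[0,1]\to\mathbb R$, and for $s\le t$,

$$\|f\|\le\varphi\ \text{ pointwise}\quad\Longrightarrow\quad\Big\|\int_s^t f\otimes\mathrm dh\Big\|\le\int_s^t\varphi\,\mathrm d\hat h.\tag{1}$$

**Definition 2.2** *Put $f_0=1$ and $f_m(t)=\int_0^tf_{m-1}\otimes\mathrm dh$. The signature of $h$ is $\mathrm S(h)=(\mathrm S_m(h))_{m\ge0}$, where $\mathrm S_m(h)=f_m(1)$.*

**Example 2.3** For a path in $\mathbb R$, tensor products are ordinary products. The substitution $r=\hat h(s)$ gives $\int_0^t\hat h^{m-1}\,\mathrm d\hat h=\hat h(t)^m/m$. Hence, if $h$ has length $L$,
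$$\mathrm S_m(\hat h)=\frac{L^m}{m!}.$$

## 3. Discretization: cutting the integral in two

### 3.1. The approximation theorem

**Definition 3.1** *For a sequence $u=(u_1,\dots,u_{n+1})$ in $\mathcal H$, put $\nabla_iu=u_{i+1}-u_i$. The discretized signature of $u$ is the ordered tensor product $\mathrm S^+(u)=\prod_{i=1}^n(1+\nabla_iu)$. Its components are $\mathrm S_0^+(u)=1$ and*
$$\mathrm S_m^+(u)=\sum_{1\le i_1<\dots<i_m\le n}\nabla_{i_1}u\otimes\cdots\otimes\nabla_{i_m}u.\tag{2}$$

**Theorem 1** *Let $h$ be a path in $\mathcal H$ of length $L$, let $\pi$ be a partition, and put $a_i=\hat h(t_{i+1})-\hat h(t_i)$. Then $\mathrm S(h)$ has finite norm, and for every $m\ge0$,*
$$\|\mathrm S_m(h)-\mathrm S_m^+(h^\pi)\|\le\frac{L^m}{m!}-\sigma_m(a),\tag{3}$$
*with equality if $h=\hat h$. Consequently,*
$$\|\mathrm S(h)-\mathrm S^+(h^\pi)\|\le e^L-\prod_{i=1}^n(1+a_i).\tag{4}$$

The right side of (3) is the coefficient of $z^m$ in $e^{zL}-\prod_i(1+za_i)$, which is how KO state it.

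**Proof** On piecewise continuous functions, define
$$(Af)(t)=\int_0^{\underline t}f\otimes\mathrm dh,\qquad(Bf)(t)=\int_{\underline t}^tf\otimes\mathrm dh.$$
For a word $w\in\{A,B\}^m$, apply the corresponding product of operators to the constant function $1$, evaluate at $t=1$, and call the result $I_w(h)$. Then
$$\mathrm S_m(h)=\sum_wI_w(h),\qquad\mathrm S_m^+(h^\pi)=I_{A^m}(h),\qquad\|I_w(h)\|\le I_w(\hat h).\tag{5}$$

The first identity is the expansion of $(A+B)^m$, since $A+B$ is integration from $0$ to $t$. For the second, each of $1,A1,A^21,\dots$ is constant on the intervals $[t_i,t_{i+1})$. For such a function $f$ we have $(Af)(t_j)=\sum_{i<j}f(t_i)\otimes\nabla_ih^\pi$, and iterating gives (2). The inequality is (1), applied once for each letter of $w$.

Using the identities in (5) first for $h$ and then for $\hat h$, we get
$$\|\mathrm S_m(h)-\mathrm S_m^+(h^\pi)\|\le\sum_{w\ne A^m}I_w(\hat h)=\mathrm S_m(\hat h)-\mathrm S_m^+(\hat h^\pi)=\frac{L^m}{m!}-\sigma_m(a).$$
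This is (3), with equality when $h=\hat h$. Summing over $m$ gives (4). Since $\mathrm S^+(h^\pi)$ has finitely many nonzero components, $\mathrm S(h)$ has finite norm. ∎

**Example 3.2** In degree two, the words $BA$ and $BB$ contribute nothing because $\underline 1=1$. The error is therefore
$$I_{AB}(h)=\int_0^1\big(h(t)-h(\underline t)\big)\otimes\mathrm dh(t).$$
Its majorant is $I_{AB}(\hat h)=\frac12\sum_ia_i^2=\frac12L^2-\sigma_2(a)$.

### 3.2. Rates of convergence

**Corollary 3.3** *In the setting of Theorem 1, put $q=\sum_ia_i^2$ and $c(L)=\big(\sum_{m\ge0}L^{2m}/m!^2\big)^{1/2}$. Then*
$$e^L-\prod_i(1+a_i)\le\frac q2\,e^L\tag{6}$$
*and*
$$\|\mathrm S(h)-\mathrm S^+(h^\pi)\|\le\frac q2\,c(L)\le\frac12\,Le^L\max_ia_i.\tag{7}$$
*In particular, $\mathrm S^+(h^\pi)\to\mathrm S(h)$ as the mesh of $\pi$ tends to zero. If all $a_i$ equal $L/n$, the error is at most $L^2c(L)/(2n)$, and this is asymptotically attained as $n\to\infty$.*

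**Proof** The right side of (3) vanishes for $m\le1$. For $m\ge2$, expand $L^m=\sum a_{i_1}\cdots a_{i_m}$ over all $m$-tuples of indices. The tuples with distinct entries contribute $m!\,\sigma_m(a)$. For each of the $\binom m2$ pairs $r<s$, the tuples with $i_r=i_s$ contribute $qL^{m-2}$. Hence
$$0\le\frac{L^m}{m!}-\sigma_m(a)\le\frac q2\,\frac{L^{m-2}}{(m-2)!}.$$
Summing gives (6). Summing squares gives (7), since $c(L)\le e^L$ and $q\le L\max_ia_i$. By uniform continuity of $\hat h$, $\max_ia_i$ tends to zero with the mesh.

For equal pieces, $q=L^2/n$. To see that the constant is optimal, take $h(t)=Lt$ in $\mathbb R$ and equally spaced points. The error in degree $m$ is
$$\frac{L^m}{m!}\Big(1-\prod_{j=0}^{m-1}\big(1-\tfrac jn\big)\Big).\tag{8}$$
After multiplication by $n$, this tends to $\binom m2L^m/m!$. Fatou's lemma for the sum of squares gives $\liminf_n n\|\mathrm S(h)-\mathrm S^+(h^\pi)\|\ge L^2c(L)/2$. ∎

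**Remark 3.4 (A correction)** For $n$ pieces of equal length, Corollary 4.4 of KO states the bound $\frac{e^L}{n}\big(1+\frac{L^n}{(n-2)!}\big)$. For $h(t)=4t$ and $n=100$ this is less than $0.55$. By (8), however, the error in degree five alone is
$$\frac{4^5}{5!}\,(1-0.99\cdot0.98\cdot0.97\cdot0.96)>0.82.$$
The discrepancy comes from their scalar estimate for $e^L-(1+L/n)^n$ (KO, Theorem 7). It does not affect (3) or (4).

## 4. Signature kernels: from sequences to paths

Let $\mathrm k:\mathcal X\times\mathcal X\to\mathbb R$ be positive definite, with reproducing kernel Hilbert space $\mathcal H$. Write $\mathrm k_u=\mathrm k(u,\cdot)$, so that $\langle\mathrm k_u,\mathrm k_v\rangle=\mathrm k(u,v)$. If $x$ is a sequence in $\mathcal X$ or a map $[0,1]\to\mathcal X$, then $\mathrm k_x$ denotes its pointwise lift to $\mathcal H$.

**Definition 4.1** *Let $\mathcal P_{\mathcal X}$ be the set of maps $x:[0,1]\to\mathcal X$ for which $\mathrm k_x$ is a path in $\mathcal H$. Define*
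$$\mathrm k^+(x,y)=\langle\mathrm S^+(\mathrm k_x),\mathrm S^+(\mathrm k_y)\rangle\quad\text{for }x,y\in\mathcal X^+,$$
$$\mathrm k^\oplus(x,y)=\langle\mathrm S(\mathrm k_x),\mathrm S(\mathrm k_y)\rangle\quad\text{for }x,y\in\mathcal P_{\mathcal X}.$$

Every path allowed by Assumption 3.1 of KO belongs to $\mathcal P_{\mathcal X}$. The kernel $\mathrm k^\oplus$ is finite by Theorem 1.

### 4.1. The kernel for sequences

The next statement is algebraic. Its proof is that of KO, included for completeness.

**Theorem 2** *The kernel $\mathrm k^+$ is positive definite. For $x\in\mathcal X^{n+1}$ and $y\in\mathcal X^{p+1}$, put*
$$K_{i,j}=\mathrm k(x_{i+1},y_{j+1})-\mathrm k(x_i,y_{j+1})-\mathrm k(x_{i+1},y_j)+\mathrm k(x_i,y_j).$$
*Then*
$$\mathrm k^+(x,y)=1+\sum_{m\ge1}\ \sum_{\substack{1\le i_1<\dots<i_m\le n\\1\le j_1<\dots<j_m\le p}}\ \prod_{r=1}^mK_{i_r,j_r},\tag{9}$$
*where the $m$-th term equals $\langle\mathrm S_m^+(\mathrm k_x),\mathrm S_m^+(\mathrm k_y)\rangle$. Equivalently,*
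$$\mathrm k^+(x,y)=1+\sum_{i_1,j_1}K_{i_1,j_1}\Big(1+\sum_{i_2>i_1,\ j_2>j_1}K_{i_2,j_2}\big(1+\cdots\big)\Big).$$

**Proof** An inner product of features is positive definite. We have $K_{i,j}=\langle\nabla_i\mathrm k_x,\nabla_j\mathrm k_y\rangle$, and inner products of elementary tensors factorize, so (2) gives (9). Multiplying out the finitely many brackets in the nested expression also gives (9). ∎

### 4.2. Consistency

**Theorem 3** *Let $x,y\in\mathcal P_{\mathcal X}$, and let $\mathrm k_x$ and $\mathrm k_y$ have lengths $L$ and $M$. Suppose partitions $\pi$ and $\rho$ cut them into pieces of lengths $(a_i)$ and $(b_j)$ respectively. Put $P=\prod_i(1+a_i)$ and $Q=\prod_j(1+b_j)$. Then*
$$\begin{aligned}|\mathrm k^\oplus(x,y)-\mathrm k^+(x^\pi,y^\rho)|&\le\sum_{m\ge0}\Big(\frac{L^mM^m}{m!^2}-\sigma_m(a)\sigma_m(b)\Big)\\&\le e^{L+M}-PQ\\&\le\tfrac12e^{L+M}\big(L\max_ia_i+M\max_jb_j\big).\end{aligned}$$

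**Proof** Put $g=\mathrm k_x$ and $h=\mathrm k_y$. Apply (5) to $g$ with $\pi$ and to $h$ with $\rho$. In degree $m$, the difference of the two kernels is
$$\sum_{(v,w)\ne(A^m,A^m)}\langle I_v(g),I_w(h)\rangle.$$
By Cauchy–Schwarz and (5), its absolute value is at most
$$\sum_{(v,w)\ne(A^m,A^m)}I_v(\hat g)I_w(\hat h)=\frac{L^mM^m}{m!^2}-\sigma_m(a)\sigma_m(b).$$
This proves the first inequality. The resulting series is the diagonal part of
$$\sum_{m,m'\ge0}\Big(\frac{L^mM^{m'}}{m!\,m'!}-\sigma_m(a)\sigma_{m'}(b)\Big)=e^{L+M}-PQ,$$
whose terms are nonnegative by (3). This proves the second. For the third, write $e^{L+M}-PQ=e^M(e^L-P)+P(e^M-Q)$, and use $P\le e^L$ and (6). ∎

**Remark 4.2** In Corollary 4.7 of KO, lengths must be read as those of the lifted paths, and $e^{\|x\|_{(\pi)}}$ as the product $P$, in line with their Theorem 3. Their bound is then $2e^M(e^L-P)+2e^L(e^M-Q)$, which is at least twice $e^{L+M}-PQ$. The first inequality in Theorem 3 cannot be improved: it is an equality for nondecreasing real paths and the kernel $\mathrm k(u,v)=uv$.

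### 4.3. The kernel for paths

**Theorem 4** *The kernel $\mathrm k^\oplus$ is positive definite. For $x,y\in\mathcal P_{\mathcal X}$ there is a finite signed Borel measure $\kappa$ on $[0,1]^2$ such that*
$$\kappa([s,s']\times[t,t'])=\mathrm k(x(s'),y(t'))-\mathrm k(x(s),y(t'))-\mathrm k(x(s'),y(t))+\mathrm k(x(s),y(t)),$$
*and*
$$\mathrm k^\oplus(x,y)=1+\sum_{m\ge1}\int_{\substack{s_1<\dots<s_m\\t_1<\dots<t_m}}\ \prod_{r=1}^m\mathrm d\kappa(s_r,t_r).$$
*The series converges absolutely.*

**Proof** Positive definiteness holds as in Theorem 2. Put $g=\mathrm k_x$ and $h=\mathrm k_y$, and consider the continuous functions
$$F(s,t)=\mathrm k(x(s),y(t))=\langle g(s),h(t)\rangle,\qquad G(s,t)=\hat g(s)\hat h(t).$$
The increment of $F$ over $[s,s']\times[t,t']$ is $\langle g(s')-g(s),h(t')-h(t)\rangle$. Its absolute value is at most the increment of $G$. Thus $G+F$ and $G$ have nonnegative increments and define finite measures (Appendix A.2). Their difference is the required $\kappa$. Its total variation measure vanishes on horizontal and vertical lines, so we may work on $[0,1)^2$.

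Fix $m\ge1$, and let $D\subset([0,1)^2)^m$ be the domain of the $m$-th integral. Let $\pi_N$ be the partition into $2^N$ equal intervals, taken half-open on the right. Let $D_N\subset D$ be the set on which no two of the $s_r$, and no two of the $t_r$, lie in the same interval of $\pi_N$.

The set $D_N$ is a disjoint union of products of dyadic squares, one for each pair of index tuples in (9). For the sequences $x^{\pi_N}$ and $y^{\pi_N}$, the square with indices $(i,j)$ has $\kappa$-measure $K_{i,j}$. Hence
$$\kappa^{\otimes m}(D_N)=\langle\mathrm S_m^+(g^{\pi_N}),\mathrm S_m^+(h^{\pi_N})\rangle.$$
The sets $D_N$ increase to $D$, so the left side tends to $\kappa^{\otimes m}(D)$. By Corollary 3.3, the right side tends to $\langle\mathrm S_m(g),\mathrm S_m(h)\rangle$. Summing over $m$ gives the formula, and the sum converges absolutely by Cauchy–Schwarz. ∎

**Remark 4.3 (Truncation)** The proofs treat each degree separately. Theorems 2 to 4 therefore also hold when both kernels are truncated at a fixed degree, which covers Corollary 4.9 of KO.

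## 5. Revisiting the earlier proofs

Both earlier routes to Theorem 1 take the factorial bound $\|\mathrm S_m(h)\|\le L^m/m!$ as an input. That bound is obtained by applying (1) $m$ times and evaluating $\mathrm S_m(\hat h)$. These two steps are the *entire* analytic content of our proof. Table 1 lists what each route needs in addition.

| Route | Further ingredients |
|---|---|
| Simplex | decomposition into cells; factorization of the integral on each cell; a bound with multiplicities for each cell; multinomial resummation |
| Product integral | Chen's identity; a one-step error bound; a submultiplicative norm on tensor series, or its graded version for (3); telescoping or a discrete Grönwall argument |
| Section 3.1 | expansion of $(A+B)^m$; the integral of a step function |

*Table 1: What each proof of Theorem 1 uses beyond (1) and Example 2.3.*

The product integral route is the shortest earlier one that we know. It needs Chen's identity to put $\mathrm S$ in the product form of $\mathrm S^+$. We instead put $\mathrm S^+$ in the integral form of $\mathrm S$, which only requires integrating step functions.

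Our words are also related to the cells of KO: a word records which consecutive integration times share a sampling interval. The proof never uses this description, because the sum of the majorants is recovered by subtraction.

Two further arguments are shortened. The counting step in Corollary 3.3 replaces the two scalar approximation results of KO (Theorem 7 and Proposition A.5). The increasing sets $D_N$ replace their piecewise linear approximation and weak convergence of measures.

## Appendix A. Standard facts on integration

### A.1. Stieltjes integrals

Variation is additive over adjacent intervals, and the length function of a continuous path of bounded variation is continuous (Friz and Victoir, 2010, Chapter 1). In particular, $\|h(t)-h(s)\|\le\hat h(t)-\hat h(s)$ for $s\le t$.

For continuous $f:[s,t]\to\mathcal H^{\otimes m}$, the integral $\int_s^tf\otimes\mathrm dh$ is the limit of the sums
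$$\sum_jf(r_j)\otimes\big(h(r_{j+1})-h(r_j)\big)$$
as the mesh of the subdivision $(r_j)$ tends to zero. The limit exists by uniform continuity of $f$ and bounded variation of $h$. If $\|f\|\le\varphi$, such a sum has norm at most $\sum_j\varphi(r_j)(\hat h(r_{j+1})-\hat h(r_j))$, which gives (1) for continuous integrands.

The sums for $\int_0^t\hat h^{m-1}\,\mathrm d\hat h$ are Riemann sums for $\int_0^{\hat h(t)}r^{m-1}\,\mathrm dr$, with mesh tending to zero by continuity of $\hat h$. This justifies Example 2.3.

We call $f$ *piecewise continuous* if, for some partition, it agrees on each $[t_i,t_{i+1})$ with a function continuous on $[t_i,t_{i+1}]$. Its integral is taken piece by piece, using these continuous functions. The integral is linear in $f$, additive over intervals, and satisfies (1). Thus $\Phi(t)=\int_0^tf\otimes\mathrm dh$ is continuous. It follows that $(Af)(t)=\Phi(\underline t)$ and $(Bf)(t)=\Phi(t)-\Phi(\underline t)$ are piecewise continuous, so every word in $A$ and $B$ is well defined.

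### A.2. Measures on the square

Let $U:[0,1]^2\to\mathbb R$ be continuous, and suppose that
$$U(s',t')-U(s,t')-U(s',t)+U(s,t)\ge0\qquad\text{whenever }s\le s',\ t\le t'.$$
Then there is a finite Borel measure on $[0,1]^2$ that assigns this increment to $[s,s']\times[t,t']$ and vanishes on horizontal and vertical lines. This is the Lebesgue–Stieltjes construction (Billingsley, 1995, Theorem 12.5), applied after extending $U$ to $\mathbb R^2$ by projecting each coordinate onto $[0,1]$. The lines are null because $U$ is continuous.
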